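# Noise-Free One-Bit Recovery of Random SVD-Tensors: A Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for recovering a low-rank tensor from quantized entries rely on noise that enters before quantization. This paper determines when that noise can be removed for random tensors with a tensor singular value decomposition (SVD-tensors). We observe the signs of all entries of an $n\times\cdots\times n$ tensor of fixed order $W\ge3$ and rank $r\le n^{1-\varepsilon}$. The tensor has uniformly random singular vectors, comparable singular values, and known Frobenius norm. We measure relative error against the worst tensor in the quantization cell of the truth, that is, the connected set of SVD-tensors around it with the same signs and norm. With high probability, the optimal error is at least a constant if $r\le(1-\varepsilon)\sqrt{2n}$, and equals $\sqrt{rn}/n^{W-1}$ up to logarithmic factors if $r\ge(1+\varepsilon)\sqrt{2n}$. Raising the rank therefore makes recovery possible. Without the SVD constraint, the error is at least a constant on both sides of the threshold. The results are information-theoretic, and we do not claim an efficient algorithm.**

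***Index Terms*—tensor recovery, one-bit quantization, orthogonal decomposition, consistent reconstruction, phase transition**

## I. Introduction

Wang, Wang, and Xiong [1] study the recovery of a $W$-order tensor of CANDECOMP/PARAFAC (CP) rank $r$ from noisy quantized entries. For fixed $W$, their error bound is $O(\sqrt{r^{W-1}/n^{W-1}})$ for general tensors and $O(\sqrt{r/n^{W-1}})$ for SVD-tensors. They also prove a lower bound of order $\sqrt{r/n^{W-1}}$ at a fixed noise level.

The constants in both upper bounds diverge as the noise vanishes. For general tensors this is unavoidable, since multiplying a slice by a positive number changes neither the rank nor the signs.

For SVD-tensors, a rescaling of the $n$ slices of a mode must also keep $r$ singular vectors orthogonal. This gives about $r^2/2$ equations in $n$ unknowns and suggests a transition near $r=\sqrt{2n}$. The count alone proves little, because signs supply only inequalities. We show that the transition occurs, and we find the error above it.

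*a) Contributions:* Consider fully observed SVD-tensors with random factors, comparable singular values, and $r\le n^{1-\varepsilon}$.

- For $r\le(1-\varepsilon)\sqrt{2n}$, every estimator has constant error on the quantization cell. For $r\ge5$ in this range, even the root-mean-square error at the true tensor is at least of order $r^{-1/2}$.
- For $r\ge(1+\varepsilon)\sqrt{2n}$, an explicit estimator reaches error $\sqrt{rn}/n^{W-1}$ up to logarithms, without noise. This is below the fixed-noise limit of [1] by a factor $n^{(W-2)/2}$.
- No estimator improves that rate on the cell by more than logarithmic factors.

*b) Related Work:* Davenport et al. [2] observed that noise-free one-bit matrix completion is ill-posed already at rank one. The guarantees for recovering real-valued tensors in [1], [3]–[6] assume noise, and [5], [6] discuss the failure of recovery in its absence. Noise-free guarantees are known for independent Gaussian measurements [7], [8], which have no slice-scaling ambiguity.

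Rescaling the rows of a matrix to make its columns orthonormal is the subject of scalable frames [9]. Cahill and Chen [10] showed that such a scaling is unique when the outer products of the rows are linearly independent. That fact underlies our threshold, but it presumes exact knowledge of the row directions. Mickelin and Karaman [11] use orthogonality above a rank threshold to remove structured corruptions from real-valued entries. To our knowledge, no earlier result recovers an SVD-tensor from its noise-free signs.

*c) Preliminaries And Notations:* Fix $W\ge3$, $\kappa\ge1$, and $\varepsilon\in(0,1/2)$, and let $n\to\infty$. Constants $c,C>0$ depend only on $W,\kappa,\varepsilon$. Both $f\lesssim g$ and $f=\tilde O(g)$ mean $|f|\le g\log^Cn$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We intersect polynomially many such events without comment.

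Products and quotients of vectors are entrywise. The entrywise square of a matrix $A$ is $A*A$, and $J$ is an all-ones matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices and tensors, and $\|\cdot\|_\infty$ is the largest absolute entry. We put
$$\tau=\sqrt{r/n},\qquad \eta=\tau^{1/3},\qquad \rho=\sqrt{rn}/n^{W-1}.$$

## II. Problem Formulation

A *factor* is a matrix $A\in\mathbb R^{n\times r}$ with $A^TA=nI$. A *tuple* consists of factors $A_1,\dots,A_W$ and a vector $\zeta$ with $\|\zeta\|^2=r$. It represents
$$\mathcal X=\sum_{j=1}^r\zeta_j\,A_{1j}\circ\cdots\circ A_{Wj},$$
where $A_{wj}$ is column $j$ of $A_w$. These tensors form the set $\mathcal S$ of SVD-tensors of rank at most $r$ with $\|\mathcal X\|_F^2=rn^W$. The norm is fixed because signs carry no information about it.

A *slice* is a pair $v=(w,i)$, and $a_v$ is row $i$ of $A_w$. We identify an entry $e$ with the set of $W$ slices containing it, and write $u_{ev}=\prod_{v'\in e\setminus v}a_{v'}$. Thus $\mathcal X_e=\langle\zeta a_v,u_{ev}\rangle$. For $v$ in mode $w$, the matrix $U_w$ with rows $u_{ev}$, $e\ni v$, depends only on $w$. It satisfies $U_w^TU_w=n^{W-1}I$.

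The ground truth $\mathcal X^*$ has rank $r\le n^{1-\varepsilon}$, an arbitrary deterministic $\zeta\in[1/\kappa,\kappa]^r$, and independent uniformly distributed factors. We observe
$$\mathcal Q=\operatorname{sign}(\mathcal X^*).$$
This is the model of [1] with two levels, boundary zero, and no noise.

The *cell* $\mathcal C$ is the connected component of $\{\mathcal X\in\mathcal S:\operatorname{sign}\mathcal X=\mathcal Q\}$ that contains $\mathcal X^*$. For an estimator $\hat{\mathcal X}=\hat{\mathcal X}(\mathcal Q)$, define
$$\operatorname{Err}(\hat{\mathcal X})=\sup_{\mathcal X\in\mathcal C}\frac{\|\hat{\mathcal X}-\mathcal X\|_F}{\|\mathcal X\|_F}.$$
In particular, Err bounds the relative error at $\mathcal X^*$.

We answer two questions. (P1): For which ranks can Err tend to zero? (P2): How small can it then be?

## III. Theoretical Analysis

Let $\mathcal Y=\sqrt{\pi r/2}\,\mathcal Q$. For a tuple, define
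$$\theta_v=\frac{\sqrt r}{\|\zeta a_v\|},\qquad m_v=n^{1-W}\sum_{e\ni v}\mathcal Y_e\,u_{ev}.$$
The estimator (OPT) returns the tensor $\mathcal X$ of any tuple that satisfies $\operatorname{sign}\mathcal X=\mathcal Q$ and the following conditions, for all $w$ and $v$.

- **(C1)** $\|A_w\|_\infty\le\log n$, $\ \|A_w*A_w-J\|\le\sqrt n\log^2n$, and $|\theta_v-1|\le r^{-1/2}\log^2n$.
- **(C2)** Every matrix obtained from $\mathcal Y-\mathcal X$ by fixing $W-2$ indices has norm at most $\eta n$.
- **(C3)** $\|m_v-\theta_v\zeta a_v\|_\infty\le\eta/\sqrt r$.

### A. Main Theoretical Results

*a) General Tensor:* For comparison, we first record the known scaling obstruction in this setting.

**Proposition 1:** Replace $\mathcal S$, in the definition of the cell, by all tensors of CP rank at most $r$ with the same Frobenius norm. Then with probability $1-o(1)$, every estimator has $\operatorname{Err}\ge c$.

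*b) SVD-Tensor:* Orthogonality removes the obstruction only when the rank is large enough.

**Theorem 1:** Let $r\le(1-\varepsilon)\sqrt{2n}$. With probability $1-o(1)$, every estimator has $\operatorname{Err}\ge c$. If also $r\ge5$, every estimator satisfies
$$\mathbb E\,\|\hat{\mathcal X}-\mathcal X^*\|_F^2/\|\mathcal X^*\|_F^2\ge c/r .$$

**Theorem 2:** Let $(1+\varepsilon)\sqrt{2n}\le r\le n^{1-\varepsilon}$. With probability $1-o(1)$, (OPT) is feasible and each of its solutions satisfies
$$\operatorname{Err}(\hat{\mathcal X})\le\frac{\sqrt{rn}}{n^{W-1}}\log^Cn .$$

*c) Analysis:* Take $W=3$. As $r$ passes from $(1-\varepsilon)\sqrt{2n}$ to $(1+\varepsilon)\sqrt{2n}$, the error falls from a constant to $\tilde O(n^{-5/4})$. At the same ranks, the fixed-noise rate of [1] is $n^{-3/4}$. There is no conflict with the lower bound of [1], which vanishes with the noise. The transition has no matrix analogue, because every matrix has an SVD.

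*d) Fundamental limitation of the recovery:* The rate in Theorem 2 is optimal up to logarithms.

**Theorem 3:** Under the assumptions of Theorem 2, with probability $1-o(1)$, every estimator satisfies
$$\operatorname{Err}(\hat{\mathcal X})\ge\frac{\sqrt{rn}}{n^{W-1}}\log^{-C}n .$$

This rate exceeds $r/n^{W-1}$, the order of the ratio of parameters to measurements, by $\sqrt{n/r}$. The extra factor is the cost of inferring slice scalings from orthogonality.

## IV. Proofs

We use four facts about a uniformly random factor $A$ with rows $a_1,\dots,a_n$. The w.o.p. claims in (F1) and (F4) are needed only for $r\ge\sqrt n$.

**(F1)** A standard Gaussian matrix can be written $G=AR$, where $R=(G^TG/n)^{1/2}$ is independent of $A$. The mean of $R$ is a multiple of $I$, and $\|R-I\|=O(\tau)$ in mean and w.o.p.

**(F2)** A function of $A$ or $G$ that is 1-Lipschitz in Frobenius norm is subgaussian about its mean, with an absolute constant [12].

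**(F3)** For nonnegative $f_i$, $\ \mathbb E\prod_if_i(a_i)\le\prod_i(\mathbb Ef_i(a_i)^2)^{1/2}$ [13, Prop. 11]. So the Chernoff and Hoeffding bounds hold for sums over rows, with different constants. Truncation then gives an *averaging rule*. If a polynomially bounded function of a row is $\tilde O(b)$ w.o.p., where $b\ge n^{-C}$, then w.o.p. its average over the rows is within $\tilde O(b/\sqrt n)$ of its mean.

**(F4)** Condition on a fixed set of $n-m\le n/2$ rows. By invariance, any other row is distributed as $\Sigma^{1/2}g$. Here $g$ consists of $r$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$, and $m\Sigma$ is $nI$ minus the outer products of the revealed rows. Always $\Sigma\preceq2I$, and by (F1), $\|\Sigma-I\|\le C\tau$ w.o.p. We call a random vector of this form *admissible* if it satisfies the latter bound.

### A. Proofs of Theorem 1 and Proposition 1

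Let $a_i$ be the rows of $A_1$, and let $k=n-r(r+1)/2\ge\varepsilon n$. A vertex $h$ of the polytope
$$\Big\{h:\|h\|_\infty\le\tfrac12,\ \sum_ih_ia_ia_i^T=0\Big\}$$
has at least $k$ coordinates equal to $\pm\frac12$. The factors $\operatorname{diag}(\sqrt{1+th_i})A_1$, $0\le t\le1$, give a path in $\mathcal C$.

Slice $i$ has squared norm $n^{W-1}\|\zeta a_i\|^2$. For small $c$,
$$P(\|a_i\|^2\le cr)\le2P(a_{i1}^2\le2c)\le\varepsilon/4 .$$
By (F3), w.o.p. at most $\varepsilon n/2$ rows are this short. The endpoints of the path are then a constant relative distance apart, which proves the first claim. For Proposition 1, use the single equation $\sum_ih_i\|\zeta a_i\|^2=0$ in place of the matrix equation.

For the second claim, condition on $A_2,\dots,A_W$ and on the directions $\hat a_i=a_i/\|a_i\|$. These determine $\mathcal Q$. The law of $A_1$ is that of $G$ given $G^TG=nI$. Polar coordinates and the coarea formula therefore show that $t_i=\|a_i\|^2$ has density proportional to $e^{-V(t)}$ on
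$$\Big\{t>0:\sum_it_i\hat a_i\hat a_i^T=nI\Big\},\qquad V(t)=-(r/2-1)\sum_i\log t_i .$$
This polytope has dimension $k$ almost surely. Let $P$ be the orthogonal projection onto its direction space.

For $r\ge5$, integration by parts has no boundary terms. For any $y$ determined by the conditioning, it gives
$$\mathbb E\langle\sqrt t-y,P\nabla V\rangle=\mathbb E\sum_i\frac{P_{ii}}{2\sqrt{t_i}}\ge\frac{k^{3/2}}{2\sqrt{nr}},$$
$$\mathbb E\|P\nabla V\|^2=\mathbb E\sum_i\frac{(r/2-1)P_{ii}}{t_i^2}\le\frac{n}{2(r-4)}.$$
The first inequality is Jensen's, with $\sum_iP_{ii}=k$ and $\sum_it_i=nr$. The second uses $t_i/n\sim\mathrm{Beta}(r/2,(n-r)/2)$. By Cauchy–Schwarz, $\mathbb E\|\sqrt t-y\|^2\ge cn$.

Slice $i$ of $\mathcal X^*$ is $\sqrt{t_i}$ times a known tensor of norm at least $n^{(W-1)/2}/\kappa$. Let $y_i$ be the coefficient of slice $i$ of $\hat{\mathcal X}$ along that tensor. Then $\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|_F^2\ge cn^W$. ∎

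### B. Auxiliary Lemmas

From now on $r$ is as in Theorem 2, so $r^{-1/2}\le\tau\le n^{-\varepsilon/2}$. Unprimed tuples refer to the truth unless stated otherwise.

**Lemma 1:** The following hold w.o.p.

(a) (C1) holds, and its second bound also holds for $G$. If the rows of $U$ are all products of one row from each of $m$ given modes, then $\|U*U-J\|\lesssim n^{m/2}$.

(b) Every product $z$ of $\zeta$ with rows from distinct modes has $\|z\|^2=r+\tilde O(\sqrt r)$, and $\|\mathcal X^*\|_\infty\lesssim\sqrt r$. Within each factor, $\langle a_i,a_{i'}\rangle\lesssim\sqrt r$ for $i\ne i'$, and $\sum_ia_{ij}^2a_{ij'}^2\ge n/2$ for all $j,j'$.

(c) For any given $\delta>0$, each subtensor with $m$ free indices has $\tilde O(1+n^m\delta/\sqrt r)$ entries with $|\mathcal X^*_e|\le\delta$. The implied factor does not depend on $\delta$.

*Proof:* A single row is a Gaussian vector times a scalar that is $1+O(n^{-1/2}\log n)$ w.o.p. Gaussian tails and Bernstein's inequality give the bounds on entries, on $\theta_v$, and on $\|z\|$. The last two claims of (b) follow from (F4) and (F3).

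For unit $x,y$, the function $\sum x_iy_j\min(A_{ij}^2,\log^2n)$ is $2\log n$-Lipschitz. So (F2) and a net of size $9^{n+r}$ bound $\|A*A-J\|$, and likewise $\|G*G-J\|$. The bound for $U$ follows from
$$\prod_wb_w^2-1=\sum_w(b_w^2-1)\prod_{w'<w}b_{w'}^2 .$$

For (c), induct on $m$, starting from $m=0$. Condition on all factors except one belonging to a free index. The count is a sum over the rows of that factor, with mean at most $Cn^m\delta/\sqrt r$ by (b). Each term is a count with $m-1$ free indices, which we truncate at its inductive bound $B$. By (F3), the sum is w.o.p. at most $Cn^m\delta/\sqrt r+B\log^2n$. ∎

**Lemma 2:** Let $s=\lfloor r/\log^Cn\rfloor$ with $C$ large, and let $L_0=\sqrt{2r/s}$. With probability $1-o(1)$, for all $v,w$,
$$\sum_{e\ni v}\big(|\langle x,u_{ev}\rangle|-L_0\|x\|\big)_+^2\le2r\|x\|^2\qquad(x\in\mathbb R^r),\tag{1}$$
$$\|\omega_T\|\le s^{-1/2}\|\omega_{T^c}\|_1\qquad(U_w^T\omega=0,\ |T|\le s).\tag{2}$$

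*Proof:* We show that $U_w^T/\sqrt r$ has restricted isometry constant $\delta_{2s}\le1/4$. This implies (2) by [14, Thm. 6.13]. It also implies that any $s$ of the numbers $\langle x,u_{ev}\rangle^2$ sum to at most $\frac54r\|x\|^2$. Hence fewer than $s$ of them exceed $L_0^2\|x\|^2$, and (1) follows.

Consider $r$ i.i.d. isotropic rows in $\mathbb R^N$ with entries bounded by $K$, scaled by $r^{-1/2}$. If $r\ge CK^2s\log^4N$, they have $\delta_{2s}\le1/8$ with probability at least $1-N^{-\log^3N}$ [14, Thm. 12.31]. This applies to $U_w^T$ built from Gaussian factors, after conditioning their entries to be at most $\log n$ in absolute value and rescaling by $1+o(1)$.

We pass to uniform factors by a comparison in the style of [15]. Let $|||U|||$ be the maximum of $\|U^T\omega\|$ over $2s$-sparse unit vectors. It is a seminorm in each factor, and its Gaussian mean is $O(\sqrt r)$. By (F1) and Jensen's inequality, replacing one factor $G$ by $A$ at most doubles the mean.

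Next, $R-I$ is $\|R-I\|$ times a convex combination of orthogonal matrices $O$, and each $AO$ has the law of $A$. So replacing $A$ by $G-A=A(R-I)$ multiplies the mean by at most $C\tau$. Telescoping gives $\mathbb E|||U_w(G)-U_w(A)|||=O(\tau\sqrt r)$, and Markov's inequality finishes the proof. ∎

**Lemma 3:** Let $F$ map vectors of norm at most $2\sqrt n$ to positive semidefinite matrices of polynomially bounded size and norm. Suppose $\max_k\|F(a_k)\|\le B$ w.o.p., where $B\ge1$. Suppose also that $\|\mathbb EF(a)-M\|\le b$ for every admissible $a$. Then w.o.p.
$$\Big\|\sum_kF(a_k)-nM\Big\|\lesssim nb+B+\sqrt{Bn\|M\|}.$$

*Proof:* The matrix Freedman inequality [16] concerns a symmetric $d\times d$ martingale with increments of norm at most $B$. It bounds by $2d\exp(-t^2/(2V+2Bt/3))$ the probability that the martingale has norm at least $t$ while its predictable variation has norm at most $V$.

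Apply it to the centered terms $F(a_k)\mathbf 1\{\|F(a_k)\|\le B\}$, separately for each half of the rows. By (F4), the conditional laws are admissible w.o.p., so we may take $V=Bn(\|M\|+b)$. By Markov's inequality, w.o.p. the truncation changes each conditional mean by at most $1/n$. ∎

The next lemma is a simple case of the perturbation bounds of Auddy and Yuan [17].

**Lemma 4:** Let two arbitrary tuples satisfy $\zeta\in[\frac1{2\kappa},2\kappa]^r$ and $\|\mathcal X-\mathcal X'\|\le\nu n^{W/2}$, with $\nu\le c$. After a permutation and sign changes that preserve $\mathcal X'$,
$$|\zeta_j'-\zeta_j|\le C\nu,\qquad\|A'_{wj}-A_{wj}\|\le C\nu\sqrt n\qquad\text{for all }w,j.$$

*Proof:* Contract both tensors with their modes other than $1$ and $w$ against the normalized $j$-th columns of the first tuple. The first result has rank one. The second is a matrix whose singular vectors are the normalized columns of $A_1'$ and $A'_w$. By Wedin's theorem, one such pair is within $C\nu$ of $(A_{1j},A_{wj})/\sqrt n$, up to signs.

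The index of this pair is determined by mode 1, so it is independent of $w$ and injective in $j$. Align indices and signs. Since $\|\zeta'\|_\infty\le\|\mathcal X'\|/n^{W/2}\le C$, contracting all modes gives the bound on $\zeta_j'$. ∎

### C. Locating the Solutions of (OPT)

**Lemma 5:** The true tuple is feasible w.o.p.

*Proof:* Lemma 1 gives (C1).

*Condition (C2).* The matrix in question has entries $\sqrt{\pi r/2}\,\phi_i(b_k)$, where
$$\phi_i(b)=\operatorname{sign}\langle z_i,b\rangle-\sqrt{2/(\pi r)}\,\langle z_i,b\rangle,\qquad z_i=ya_i .$$
Here $a_i,b_k$ are the rows of the two free modes, and $y$ is the product of $\zeta$ with the fixed rows. Condition on all factors except the one with rows $b_k$.

Let $b=\Sigma^{1/2}g$ be admissible, and let $\Gamma$ be the Gram matrix of the normalized vectors $\Sigma^{1/2}z_i$. By Lemma 1 and (F1), $\|\Gamma\|\lesssim\tau^{-2}$ and $\Gamma_{ii'}\lesssim\tau$ for $i\ne i'$. Put
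$$\beta=\mathbb E|g_1|=\sqrt{2/\pi}+O(1/n),\qquad \beta_i=\sqrt{2/(\pi r)}\,\|\Sigma^{1/2}z_i\|=\beta+\tilde O(\tau).$$
Spherical symmetry gives
$$\mathbb E\phi_i\phi_{i'}=\tfrac2\pi\arcsin\Gamma_{ii'}-\beta^2\Gamma_{ii'}+(\beta-\beta_i)(\beta-\beta_{i'})\Gamma_{ii'}.$$
We have $|\arcsin x-x|\le|x|^3$ and $\sum_{i'\ne i}|\Gamma_{ii'}|^3\lesssim\tau(\Gamma^2)_{ii}\le\tau\|\Gamma\|$. Hence $\|\mathbb E\phi\phi^T\|\lesssim1/\tau$.

Apply Lemma 3 with $F=\phi\phi^T$, $M=0$, and $B=\tilde O(n)$. The matrix in (C2) has squared norm $\tilde O(rn/\tau)=\tilde O(\tau n^2)=o(\eta^2n^2)$.

*Condition (C3).* Let $v$ be in mode 1, condition on $A_1$, and put $y=\zeta a_v$. Since $U_1^TU_1=n^{W-1}I$, coordinate $j$ of $m_v-\theta_vy$ is $\sqrt{\pi r/2}$ times the average, over $u=u_{ev}$, of
$$F=\Big(\operatorname{sign}\langle y,u\rangle-\sqrt{2/\pi}\,\langle y,u\rangle/\|y\|\Big)u_j .$$
Let $\mathbb E_w$ integrate out the row of mode $w$, and let $b$ be the product of the other $W-2$ rows in $u$. With $\beta$ as above for $m=n$,
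$$\mathbb E_wF=y_jb_j^2\Big(\frac{\beta}{\|yb\|}-\frac{\sqrt{2/\pi}}{\|y\|}\Big).$$
Write $\|yb\|^2=\|y\|^2(1+\xi)$. W.o.p. $\xi\lesssim r^{-1/2}$, so
$$\mathbb E_wF=\sqrt{2/\pi}\,\frac{y_jb_j^2}{\|y\|}\big(-\xi/2+\tilde O(1/r)\big)\lesssim\frac1r .$$
Also $\mathbb Eb_j^2b_{j'}^2=1+O(1/n)$ for $j'\ne j$. Thus $\mathbb Eb_j^2\xi\lesssim1/r$ and $\mathbb EF\lesssim r^{-3/2}$.

Split $F=F_1+F_2$ with $F_1=(I-\mathbb E_2)(I-\mathbb E_3)F$. W.o.p. $F_1\lesssim1$ and $F_2\lesssim1/r$. The averaging rule, applied in mode 2 and then in mode 3, shows that $F_1$ averages to $\tilde O(1/n)$. Applied in each mode in turn, it shows that $F_2$ averages to $\mathbb EF+\tilde O(1/(r\sqrt n))$. The total is $\tilde O(\tau/r)=o(\eta/r)$. ∎

Call a tuple *near* the truth if, for some $\lambda_v\in[\frac12,2]$,
$$\|\zeta'-\zeta\|\le\sqrt\eta\qquad\text{and}\qquad\|\lambda_va_v'-a_v\|\le\sqrt\eta\ \text{ for all }v .$$

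**Lemma 6:** If the true tuple is feasible, then every solution of (OPT) is represented by a near tuple.

*Proof:* By (C2), $\|\mathcal Y-\mathcal X^*\|\le\eta n^{W/2}$, and each slice of $\mathcal Y-\mathcal X^*$ has norm at most $\eta n^{(W-1)/2}$. The same holds for a solution $\mathcal X'$. Align its tuple by Lemma 4, which preserves (C1)–(C3). Then
$$\nu:=\max_{w,j}\|A'_{wj}-A_{wj}\|/\sqrt n\le C\eta .$$

In $m'_{vj}-m_{vj}$, the part $\mathcal Y-\mathcal X^*$ contributes at most $W\eta\nu$. For $v$ in mode $w$, the part $\mathcal X^*$ contributes
$$\sum_{j'}\zeta_{j'}a_{vj'}\prod_{w'\ne w}\frac{\langle A_{w'j'},A'_{w'j}\rangle}{n}-\zeta_ja_{vj}\lesssim\nu^2,$$
because the product has at least two terms. So (C3) gives
$$\|\theta_v'\zeta'a_v'-\theta_v\zeta a_v\|_\infty\lesssim\eta(r^{-1/2}+\nu).\tag{3}$$
By (C1), the columns $\zeta_j'A'_{wj}$ and $\zeta_jA_{wj}$ differ entrywise by $\tilde O(r^{-1/2}+\eta\nu)$. Normalizing them gives $\nu\lesssim r^{-1/2}+\eta\nu$, and hence $\nu\lesssim r^{-1/2}$. The right side of (3) is therefore $\tilde O(\eta/\sqrt r)$.

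Square the two vectors in (3) entrywise and average over the slices of mode 1. The second becomes $\zeta^2q$, where $q=n^{-1}(A_1*A_1)^T\theta^2$. Let $\bar q=1+o(1)$ be the mean of the $\theta_v^2$. By (C1),
$$\|q-\bar q\mathbf 1\|=n^{-1}\|(A_1*A_1-J)^T(\theta^2-\mathbf 1)\|\lesssim r^{-1/2},$$
and likewise for the primed tuple. Thus $\|\bar q'\zeta'^2-\bar q\zeta^2\|\lesssim\eta$.

Summing coordinates gives $\bar q'-\bar q\lesssim\eta/\sqrt r$, so $\|\zeta'-\zeta\|\lesssim\eta$. Now (3) gives $\|\lambda_va_v'-a_v\|\lesssim\eta$ with $\lambda_v=\theta_v'/\theta_v$. ∎

### D. Two Stability Estimates

The first estimate concerns the entries closest to zero. For a constant $D$ to be chosen, let
$$\mu=r\log^Dn,\qquad p=\mu/n^{W-1},\qquad\delta=p\sqrt{\pi r/2},\qquad\mathcal E=\{e:|\mathcal X^*_e|\le\delta\}.$$
Given $x_v\in\mathbb R^r$ and $d_v\in\mathbb R$, write
$$\ell_e=\sum_{v\in e}\langle x_v,u_{ev}\rangle,\qquad d_e=\sum_{v\in e}d_v,\qquad \|x\|^2=\sum_v\|x_v\|^2,\qquad\|d\|^2=\sum_vd_v^2 .$$

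**Lemma 7:** W.o.p., for all $d$ and all $x$ with $|\langle x_v,\zeta a_v\rangle|\le\|x_v\|$ for every $v$,
$$\Big|\sum_{e\in\mathcal E}(\mathcal Q_e\ell_e+d_e)^2-p\sum_e(\ell_e^2+d_e^2)\Big|\le\xi\mu(\|x\|^2+\|d\|^2).$$
Here $\xi=\log^{C-D/2}n$, and $C$ does not depend on $D$.

*Proof:* The square of a sum of $W$ terms is a fixed linear combination of squares of sums of at most two of them. We may therefore assume that $x,d$ are supported on modes 1 and 2. Condition on all factors except $A_3$.

For a multi-index $f$ of the modes other than 3, put
$$z_f=\zeta\prod_{v\in f}a_v,\qquad y_f=\sum_{v\in f}x_v\prod_{v'\in f\setminus v}a_{v'},\qquad d_f=\sum_{v\in f}d_v.$$
The sum over $\mathcal E$ is the sum, over the rows $a$ of $A_3$, of the following positive semidefinite form in $(x,d)$:
$$F(a)=\sum_f\mathbf 1\{|\langle z_f,a\rangle|\le\delta\}\big(\operatorname{sign}\langle z_f,a\rangle\,\langle y_f,a\rangle+d_f\big)^2 .$$
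By Lemma 1(c), two slices of different modes share $\tilde O(1)$ entries of $\mathcal E$. Hence w.o.p. $\|F(a)\|\lesssim r$ at every row.

For admissible $a=\Sigma^{1/2}g$, let $t$ be the component of $g$ along $\Sigma^{1/2}z_f$. The indicator has mean $p(1+\tilde O(\tau))$ and forces $|t|=O(p)$. Given $t$, the rest of $g$ is centered, with variance $(m-t^2)/(m-1)$ in each orthogonal direction. So $\mathbb EF(a)$ differs in norm by $\tilde O(\tau\mu/n)$ from
$$M=p\sum_f\Big(\|y_f\|^2-\frac{\langle y_f,z_f\rangle^2}{\|z_f\|^2}+d_f^2\Big),\qquad\|M\|\lesssim\mu/n .$$
Lemma 3 gives $\|\sum_aF(a)-nM\|\lesssim\sqrt{r\mu}$.

Since $A_3^TA_3=nI$, we have $n\sum_f(\|y_f\|^2+d_f^2)=\sum_e(\ell_e^2+d_e^2)$. It remains to bound the middle term of $M$. With $b=\prod_{v'\in f\setminus v}a_{v'}$, the contribution of $v$ to $\langle y_f,z_f\rangle$ is
$$\langle x_v,\zeta a_v\rangle+\langle x_v\zeta a_v,\ b^2-\mathbf 1\rangle .$$
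By the hypothesis on $x$ and Lemma 1(a), its squares sum to $\tilde O(n^{W-2}\|x_v\|^2)$ over $f\ni v$. The middle term thus contributes $\tilde O(\mu\|x\|^2/r)$ to $nM$. ∎

The second estimate is where the threshold enters. Let $\operatorname{off}(H)$ be the off-diagonal part of a matrix $H$.

**Lemma 8:** With probability $1-o(1)$, each true factor $A$ satisfies
$$\|\operatorname{off}(A^T\operatorname{diag}(h)A)\|_F\ge r\|h\|/\log^3n\qquad\text{for all }h\perp\mathbf 1 .$$

*Proof:* We first treat Gaussian rows, for which a sharper result is known [18]. We give a short proof by the barrier method of [19], in the randomized form of [20].

Let $N=\binom r2\ge(1+\varepsilon)n$ and $\phi_i=N^{-1/2}(G_{ij}G_{ij'})_{j<j'}$, so that $\mathbb E\phi_i\phi_i^T=I/N$. Let $\Gamma_k$ be the Gram matrix of $\phi_1,\dots,\phi_k$. The distance $\sigma$ from $\phi_{k+1}$ to their span has $\mathbb E\sigma^2\ge\varepsilon/2$. As a function of the new Gaussian row, $\sigma$ is $O(r^{-1/2})$-Lipschitz on the ball of radius $2\sqrt r$. So $\sigma^2\ge\varepsilon/3$ w.o.p.

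Set $l_0=\log^{-4}n$ and $K=4/\varepsilon$. Suppose $\Gamma_k\succ l_kI$ with $l_k>0$. Let $\lambda_j$ be the eigenvalues of $\Gamma_k$, and let $y_j$ be the coordinates of $\phi_{k+1}$ along the corresponding singular vectors in $\mathbb R^N$. Define
$$b_j=\frac1{\lambda_j-l_k},\qquad\Psi_k=\sum_j b_j,\qquad\chi=N\frac{\sum b_j^2y_j^2}{\sum b_j^2},\qquad\chi'=N\frac{\sum b_jy_j^2}{\sum b_j},$$
with $\chi=\chi'=1$ when $k=0$. Put $l_{k+1}=l_k(1-2K\chi/N)$.

Both $\chi$ and $\chi'$ have conditional mean 1. By Gaussian hypercontractivity, they are at most $\log^3n$ w.o.p. By Azuma's inequality, their partial sums over $k$ are then at most $2n$ w.o.p.

Assume $\Psi_k\le Ke^{2K}n$. The Schur complement of the last entry of $\Gamma_{k+1}-l_{k+1}I$ is at least
$$\sigma^2-l_0-l_0\chi'\Psi_k/N\ge1/K,$$
so that matrix is positive definite. Since $(l_k-l_{k+1})b_j\le1$, block inversion gives
$$\Psi_{k+1}\le\Psi_k-\frac{l_k-l_{k+1}}2\sum_j b_j^2+K\Big(1+\sum_j(b_j+l_kb_j^2)y_j^2\Big)=\Psi_k\Big(1+\frac{K\chi'}N\Big)+K .$$
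Iterating from $\Psi_0=0$ maintains the assumed bound. Hence $\Gamma_n\succ l_nI$ with $l_n\ge cl_0$.

Thus $H=G^T\operatorname{diag}(h)G$ has $\|\operatorname{off}H\|_F\ge cr\|h\|/\log^2n$. For $h\perp\mathbf 1$, its diagonal is $(G*G-J)^Th$, of norm $\tilde O(\sqrt n\|h\|)$. So $\|H\|_F\lesssim\|\operatorname{off}H\|_F$. Finally, $A^T\operatorname{diag}(h)A=R^{-1}HR^{-1}$ differs from $H$ by $O(\tau)\|H\|_F$ in Frobenius norm. ∎

### E. Proof of Theorem 2

Fix $D$ so that $L_0\xi=o(1)$, and work on the events of the preceding lemmas. We show that every near tuple whose tensor $\mathcal X'$ has signs $\mathcal Q$ satisfies
$$\|A'_w-A_w\|_F\lesssim\sqrt{nr}\,\rho,\qquad\|\zeta'-\zeta\|\lesssim\sqrt r\,\rho .\tag{4}$$

*Step 1: choose row and column scalings.* Put $b_v=\lambda_va'_v$. For $v$ in mode $w$, a scalar $\alpha_v$, and a vector $\gamma_w$, let
$$x_v=\zeta(\alpha_v\gamma_wb_v-a_v).$$
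For each $w\ge2$, minimize $\sum\|x_v\|^2$ over the slices of mode $w$. The variables are the $\alpha_v$ and $\gamma_w=\mathbf 1+h$, with $h\perp\mathbf 1$ and $\|h\|\le\frac12$.

The minimum is at most $Cn\eta$, and $|\alpha_v|\le C$. Hence $\sum_v\|\alpha_v\gamma_wa_v-a_v\|^2\le Cn\eta$. By Lagrange's identity and Lemma 1(b), the same sum is at least
$$\sum_v\frac{\sum_{j<j'}a_{vj}^2a_{vj'}^2(h_j-h_{j'})^2}{\|\gamma_wa_v\|^2}\ge cn\|h\|^2 .$$
So $\|h\|\le C\sqrt\eta$. Scaling $\gamma_w$ can be offset by scaling the $\alpha_v$, so the minimizer is an unconstrained local minimizer.

For mode 1, set $\gamma_1=\zeta'/(\zeta\gamma_2\cdots\gamma_W)$, so that $\|\gamma_1-\mathbf 1\|\le C\sqrt\eta$, and minimize over the $\alpha_v$ only. In every mode, comparison with $\alpha_v=1$ gives $\|x_v\|\lesssim\sqrt\eta$ and $\alpha_v=1+o(1)$.

Stationarity in $\alpha_v$ gives $\langle x_v,\zeta a_v\rangle=-\|x_v\|^2$, so Lemma 7 applies to $x$. Put $t_{wj}=n^{-1/2}\sum_{v\text{ in mode }w}x_{vj}a_{vj}$. For $w\ge2$, stationarity in $\gamma_w$ gives
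$$\zeta_jt_{wj}=-n^{-1/2}\sum_{v\text{ in mode }w}x_{vj}^2,$$
so $\|t_w\|=o(\|x\|)$. Also $\|t_1\|\le\|x\|$. Orthogonality of the columns and $W\ge3$ now give
$$\sum_e\ell_e^2=n^{W-1}\Big(\|x\|^2+\sum_{w\ne w'}\langle t_w,t_{w'}\rangle\Big)\ge\tfrac12n^{W-1}\|x\|^2 .$$

*Step 2: use the signs.* Take $d_v=\|x_v\|$. Apply Lemma 7 to $(x,0)$, $(x,\pm d)$, $(0,d)$, and $(0,\mathbf 1)$. This yields
$$\sum_{\mathcal E}\ell_e^2\ge\frac\mu3\|x\|^2,\qquad\Big|\sum_{\mathcal E}\mathcal Q_e\ell_ed_e\Big|\le\xi\mu\|x\|^2,\qquad\sum_{\mathcal E}d_e^2\le C\mu\|x\|^2,\qquad|\mathcal E|\le C\mu n .$$

The tensor with weights $\zeta$ and rows $a_v+x_v/\zeta$ is a positive slice rescaling of $\mathcal X'$, so it has signs $\mathcal Q$. Its entries are $\mathcal X_e^*+\ell_e+q_e$, where the higher-order terms satisfy $q_e\lesssim\sqrt\eta\,d_e$. For $e\in\mathcal E$, it follows that
$$|\ell_e|\le\mathcal Q_e\ell_e+2\delta+2|q_e| .$$
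Multiplying by $d_e$ and summing,
$$\sum_{\mathcal E}d_e|\ell_e|\le\big(\xi+\tilde O(\sqrt\eta)\big)\mu\|x\|^2+C\delta\mu\sqrt n\,\|x\| .$$

In the other direction, $\ell_e^2\le2L_0d_e|\ell_e|+4(|\ell_e|-L_0d_e)_+^2$. By (1), the last terms sum to at most $8Wr\|x\|^2=o(\mu)\|x\|^2$. So $\sum_{\mathcal E}d_e|\ell_e|\ge\mu\|x\|^2/(8L_0)$. Together, the two bounds give
$$\|x\|\lesssim\delta\sqrt n\lesssim r\rho .$$

*Step 3: use orthogonality.* Fix a mode $w$, and let $\Delta$ have rows $x_v/\zeta$. Put $k_v=(\alpha_v\lambda_v)^{-2}\in[\frac15,5]$. Then
$$A'_w=\operatorname{diag}(\sqrt k)\,(A_w+\Delta)\operatorname{diag}(\gamma_w)^{-1}.$$
Since $A_w'^TA'_w=nI$,
$$\|A_w^T\operatorname{diag}(k)A_w-n\operatorname{diag}(\gamma_w^2)\|_F\le C\sqrt n\|x\| .$$
Write $k=\bar k_w\mathbf 1+h$ with $h\perp\mathbf 1$. The off-diagonal part and Lemma 8 give $\|h\|\lesssim\sqrt n\|x\|/r$. The diagonal part and (C1) then give $\|\gamma_w^2-\bar k_w\mathbf 1\|\lesssim\|x\|/\sqrt n$. Therefore
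$$\|A_w'-A_w\|_F\lesssim\sqrt r\|h\|+\|x\|\lesssim\sqrt{n/r}\,\|x\| .$$
Also, $\zeta'=\zeta\prod_w\gamma_w$ is within $\tilde O(\|x\|/\sqrt n)$ of a positive multiple of $\zeta$. Since $\|\zeta'\|=\|\zeta\|$, the same bound holds for $\|\zeta'-\zeta\|$. This proves (4). Telescoping over the modes gives $\|\mathcal X'-\mathcal X^*\|_F\lesssim\rho\|\mathcal X^*\|_F$.

*Step 4: cover the cell.* Among the tensors of $\mathcal S$ with signs $\mathcal Q$, let $\mathcal B$ consist of those represented by a near tuple. It is relatively closed by compactness.

It is also relatively open. By (4) and $\sqrt{nr}\rho\le\eta^6$, a member's tuple satisfies the nearness inequalities strictly, with all $\lambda_v=1$. By Lemma 4, every sufficiently close tensor in $\mathcal S$ has a tuple that does too.

Hence $\mathcal C\subseteq\mathcal B$. By Lemmas 5 and 6, (OPT) is feasible and its solutions lie in $\mathcal B$. The triangle inequality completes the proof. ∎

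### F. Proof of Theorem 3

We stretch one row of $A=A_1$ and restore orthogonality by moving the other rows slightly. Index the entries by $(i,f)$, with $f\in[n]^{W-1}$. Let $\tilde u_f$ be $\zeta$ times row $f$ of $U_1$, so that $\mathcal X^*_{if}=\langle a_i,\tilde u_f\rangle$. For a new large constant $D$, put
$$\lambda=\frac{r^{3/2}}{n^{W-1}\log^Dn},\qquad h=\frac{\lambda n}{r\log^Dn},\qquad T_i=\{f:|\mathcal X_{if}^*|\le\lambda\}.$$
By Lemma 1(c), $|T_i|\le s/\log^4n$, and each $f$ lies in $\tilde O(1)$ of the sets $T_i$.

*Step 1: create a margin.* We use a dual vector of the kind introduced by Candès and Tao [21]. By (2), every $\omega\in\ker U_1^T$ satisfies $\|\omega_{T_i}\|_1\le\|\omega_{T_i^c}\|_1/\log^2n$. The separating hyperplane theorem therefore gives $z_i\in\mathbb R^r$ with
$$\langle z_i,\tilde u_f\rangle=\lambda\mathcal Q_{if}\quad(f\in T_i),\qquad|\langle z_i,\tilde u_f\rangle|\le\lambda/\log^2n\quad(f\notin T_i).$$
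Take the solution of least norm, or zero if there is none. Then $z_i$ is a function of $a_i$ and $U_1$ alone. Let $Z$ have rows $z_i$, and let $\Pi=AA^T/n$.

*Step 2: projection preserves the margin.* We claim that $\|\Pi Z\tilde u_f\|_\infty=o(\lambda)$, uniformly in $f$. The vector $y=Z\tilde u_f$ has $\|y\|\le2\lambda\sqrt n/\log^2n$. Fix $i$, split $[n]\setminus\{i\}$ into halves $S_1,S_2$, and put $p_l=n^{-1}\sum_{k\in S_l}y_ka_k$. Then
$$(\Pi y)_i=\|a_i\|^2y_i/n+\langle a_i,p_1\rangle+\langle a_i,p_2\rangle,\qquad\|p_l\|\le2\lambda/\log^2n .$$
The first term is $O(\tau^2\lambda)$. The vector $p_l$ is determined by $U_1$ and the rows in $S_l$. So (F4) gives $|\langle a_i,p_l\rangle|\le\|p_l\|\log n$ w.o.p., which proves the claim.

*Step 3: compensate for the stretch.* Let $\Delta^0$ have first row zero and other rows
$$\Delta_i^0=-\frac{h\langle a_i,a_1\rangle}{2(n-\|a_1\|^2)}\,a_1 .$$
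Put $\Delta=(I-\Pi)Z+\Delta^0$. Then $A^T\Delta=-\frac h2a_1a_1^T$. By Lemma 1(b), $\langle\Delta^0_i,\tilde u_f\rangle\lesssim hr/n$, which is $o(\lambda)$ for large $D$.

Consequently, for all $i,f$ and $t\in[0,1]$,
$$|\langle\Delta_i,\tilde u_f\rangle|\le2\lambda,\qquad\mathcal Q_{if}\langle a_i+t\Delta_i,\tilde u_f\rangle\ge t\lambda/2 .\tag{5}$$
Averaging the square of the first bound over $f$ gives $\|\Delta_i\|\le2\kappa\lambda$.

*Step 4: restore exact orthogonality.* Let $B_t$ be $A+t\Delta$ with its first row multiplied by $\sqrt{1+th}$. Then $B_t^TB_t=n(I+H_t)$, where
$$nH_t=t^2\Delta^T\Delta+t^2h\big(a_1\Delta_1^T+\Delta_1a_1^T+t\Delta_1\Delta_1^T\big).$$
By (5) and Lemma 1(b), both $\|H_t\|$ and $\max_f\|H_t\tilde u_f\|$ are $O(t^2\lambda^2)$.

The matrix $B_t(I+H_t)^{-1/2}$ is a factor. Multiplication by $(I+H_t)^{-1/2}$ changes each tensor entry by at most
$$C\sqrt r\,\|H_t\tilde u_f\|=O(t^2\lambda^2\sqrt r).$$
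This is $o(t\lambda)$, because $\lambda\sqrt r\le r^2/n^2$. By (5), no sign changes. Using these factors in mode 1 therefore gives a path in $\mathcal C$ that starts at $\mathcal X^*$.

At $t=1$, the first slice has entries $\sqrt{1+h}\,(\mathcal X^*_{1f}+O(\lambda))$. Since $h\le1$ and $\lambda=o(h\sqrt r)$, this slice has moved by at least $ch\sqrt r\,n^{(W-1)/2}$. The relative distance from $\mathcal X^*$ is thus at least
$$ch/\sqrt n=c\rho/\log^{2D}n .$$
Every estimator is at least half this far from one endpoint of the path. ∎

## V. Conclusion

For random SVD-tensors of fixed order $W\ge3$ with comparable singular values and $r\le n^{1-\varepsilon}$, the noise assumption in one-bit recovery can be dropped above rank $(1+\varepsilon)\sqrt{2n}$ and cannot be dropped below $(1-\varepsilon)\sqrt{2n}$. Above the threshold, the optimal error on the cell is $\sqrt{rn}/n^{W-1}$ up to logarithms.

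Theorem 3 concerns the worst tensor in the cell, so the average error at $\mathcal X^*$ itself may be smaller. That question, efficient algorithms, missing entries, and intermediate noise levels are not settled here.
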